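\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\iconv}{ic}
\DeclareMathOperator{\dist}{dist}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Approximating the Doignon-Bell-Scarf Number of a Finite Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper ``Sublinear Bounds for a Quantitative Doignon-Bell-Scarf Theorem'' by Chestnut, Hildebrand, and Zenklusen attaches to a finite set $X\subseteq\Z^n$ the number $c(X)$, the largest size of a non-redundant system of linear inequalities whose set of integer solutions is $X$. We ask how accurately $c(X)$ can be determined from $X$. A greedy algorithm finds it to within a factor of $2^n$. We prove that no algorithm, whatever its running time, achieves a factor of $(2-\epsilon)^n$. In fact, in every sufficiently large fixed dimension, it is undecidable whether $c(X)\leq 2^{o(n)}$ or $c(X)\geq 2^{n-o(n)}$, even under the promise that one of the two holds.
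\end{abstract}

\section{Introduction}

By the theorem of Doignon~\cite{doignon}, Bell~\cite{bell}, and Scarf~\cite{scarf}, a minimal system of linear inequalities in $\R^n$ with no integer solution has at most $2^n$ members. Aliev, Bassett, De Loera, and Louveaux~\cite{aliev} extended this to systems with exactly $k$ integer solutions. The optimal bound $c(n,k)$ in their theorem is sublinear in $k$ by the work of Chestnut, Hildebrand, and Zenklusen~\cite{chz}, and it has order $k^{(n-1)/(n+1)}$ for fixed $n$ by the work of Averkov et al.~\cite{averkov}.

The number $c(n,k)$ describes the worst arrangement of $k$ solutions. To obtain better bounds when the solutions are known, the following refinement was introduced in~\cite[Section 3.1]{chz}. Write $\iconv(X)=\conv(X)\cap\Z^n$, and call $X$ \emph{lattice-convex} if $\iconv(X)=X$. A system of inequalities is \emph{non-redundant} if the deletion of any one of them creates a new integer solution.

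\begin{definition}
For a finite, non-empty, lattice-convex set $X\subseteq\Z^n$, let $c(X)$ be the largest number of inequalities in a non-redundant system whose set of integer solutions is $X$.
\end{definition}

Thus $c(X)$ is the best constant in a Doignon-Bell-Scarf Theorem for the set $X$, and $c(n,k)$ is its maximum over all sets of size $k$. It is shown in~\cite{chz} that $c(X)=2(2^n-1)$ for collinear sets, and that
\begin{equation}\label{eq:chz}
c(X)\leq(2^n-1)f
\end{equation}
whenever $X$ is the set of integer solutions of some system of $f$ inequalities.

Suppose that we are handed the list of points of $X$. How accurately can we determine $c(X)$? Inequality~\eqref{eq:chz} gives a first answer. Start from any rational description of $X$ and discard redundant inequalities until none is left. If $f$ inequalities remain, then $f\leq c(X)\leq 2^nf$. This procedure inspects only one non-redundant system, chosen arbitrarily, so one might expect to do far better with unlimited time.

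We have not found this question in the literature. The closest work concerns the \emph{smallest} size of a system describing $X$, the relaxation complexity of Kaibel and Weltge~\cite{kw}. Averkov and Schymura~\cite{as} showed how to compute that quantity in dimension at most three, and for several classes of sets in any dimension. Their tool, which develops an idea of Weltge, is the set of \emph{observers} of $X$, the points $v\in\Z^n\setminus X$ for which $X\cup\{v\}$ is lattice-convex.

\subsection*{Our Contributions}

We show that the greedy procedure is optimal among all algorithms, up to a factor of $2^{o(n)}$. Let $R\subseteq\N$ be any recursively enumerable set, and let logarithms be to base $2$. For every sufficiently large $n$, Theorem~\ref{thm:main} gives lattice-convex sets $X_t\subseteq\Z^n$, consisting of a fixed number of points that move affinely with $t\in\N$, such that
\[
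c(X_t)\geq 2^{\,n-\sqrt n\log^3n}\ \text{ if } t\in R,
\qquad
c(X_t)\leq 2^{\sqrt n\log^3n}\ \text{ if } t\notin R.
\]
Consequently $c(X)$ is not computable, and every computable upper bound for it overestimates it by a factor of $2^{n-o(n)}$ on some set (Corollary~\ref{cor:main}). The second alternative may be of interest by itself, since we know of no earlier finite set with $c(X)<2^n$.

The convex hull of $X_t$ projects onto a fixed lattice polytope $B$, which has a cube of dimension $n-o(n)$ as a face. Each inequality of a non-redundant system is witnessed by a lattice point outside $X_t$. We choose the lattice so that all but $2^{o(n)}$ witnesses must lie above vertices of the cube. We then choose the fibers so that witnesses above any \emph{two} vertices yield a solution of a Diophantine equation, while any solution yields witnesses above \emph{all} vertices.

Several ingredients are borrowed. Undecidability comes from the theorem of Davis, Putnam, Robinson, and Matiyasevich~\cite{mat}. Expressing multiplication by collinearity goes back to von Staudt, and Sturmfels~\cite{sturmfels} related realizability questions for polytopes to Diophantine problems in this spirit. Fixing a polytope and refining the lattice is a standard device in the study of empty simplices; see, for instance,~\cite{bbbk}. For NP-hardness results on lattice points in moving polytopes of fixed dimension, see~\cite{np}.

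Section~\ref{sec:witness} recalls Bell's witnesses and gives the positive results. Section~\ref{sec:joins} constructs the polytope $B$, and Section~\ref{sec:tests} constructs the fibers. They are combined in Section~\ref{sec:main}.

\section{Witness Sets}\label{sec:witness}

In this section $X\subseteq\Z^n$ is finite, non-empty, and lattice-convex.

\begin{definition}
A finite set $V\subseteq\Z^n\setminus X$ is a \emph{witness set} for $X$ if $X\cup V$ is lattice-convex and every point of $V$ is a vertex of $\conv(X\cup V)$.
\end{definition}

In particular, every lattice point of $\conv(X\cup V)$ that is not a vertex belongs to $X$. The next lemma is Bell's expansion argument~\cite{bell}. We follow the version in the proof of~\cite[Theorem 2]{averkov}.

\begin{lemma}\label{lem:witness}
$c(X)$ is the largest cardinality of a witness set for $X$.
\end{lemma}

\begin{proof}
Let $V$ be a witness set. To a description of $\conv(X\cup V)$ add, for each $v\in V$, an inequality that cuts off $v$ and no other point of $X\cup V$. The integer solutions of this system are the points of $X$. When we pass to a non-redundant subsystem with the same integer solutions, all $|V|$ added inequalities survive. Hence $c(X)\geq|V|$.

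Conversely, let $a_i\cdot x\leq b_i$, $i=1,\dots,f$, be a non-redundant system for $X$. Let $v_i$ be an integer point that violates only the $i$th inequality, and put $Y=\iconv(X\cup\{v_1,\dots,v_f\})$. Increase each $b_i$ slightly and make the inequalities strict, without changing their truth values on the finite set $Y$. For $i=1,\dots,f$ in turn, consider the points of $Y\setminus X$ that satisfy all current inequalities other than the $i$th; the point $v_i$ is one of them. Choose such a point $v_i'$ minimizing $a_i\cdot x$, and raise $b_i$ to $a_i\cdot v_i'$. After each step, the solutions in $Y$ of the strict system are still exactly the points of $X$.

Let $V=\{v_1',\dots,v_f'\}$. At the end, $a_i\cdot v_i'=b_i$ and $a_i\cdot v_j'<b_i$ for $j\neq i$. So the $v_i'$ are distinct vertices of $\conv(X\cup V)$, and all other points of this polytope satisfy the strict system. Its lattice points lie in $Y$, so $V$ is a witness set.
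\end{proof}

We also need the usual parity argument, in a form slightly weaker than~\eqref{eq:chz}.

\begin{lemma}\label{lem:parity}
Let $P\subseteq\R^n$ be a possibly empty polyhedron defined by $f\geq1$ inequalities. Let $V\subseteq\Z^n\setminus P$, and suppose that every integral midpoint of two distinct points of $V$ lies in $P$. Then $|V|\leq 2^nf$.
\end{lemma}

\begin{proof}
If two points violate the same inequality, then so does their midpoint. Hence the points of $V$ that violate a given inequality are distinct modulo $2$.
\end{proof}

\begin{proposition}\label{prop:algorithm}
There is an algorithm that, given $X$, computes an integer $\bar c(X)$ with $c(X)\leq\bar c(X)\leq 2^nc(X)$. If $\conv(X)$ has an interior lattice point, then $c(X)$ can be computed exactly.
\end{proposition}

\begin{proof}
Deciding whether an inequality of a rational system is redundant is an integer feasibility problem. So we can prune a rational description of $\conv(X)$ to a non-redundant system for $X$, say of size $f$. Then $f\leq c(X)\leq2^nf$ by Lemmas~\ref{lem:witness} and~\ref{lem:parity}, and we return $2^nf$.

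Every point of a witness set is an observer. If $\conv(X)$ has an interior lattice point, then all observers lie in $X+\gamma_n\conv(X-X)$ for an explicit constant $\gamma_n$~\cite[Theorem 4.5]{as}. A largest witness set can then be found by a finite search.
\end{proof}

\section{Joins of Cubes}\label{sec:joins}

Let $m_1,\dots,m_K$ be positive integers with sum $m$. We write a point of $\R^{K+m}$ as
\[
v=\big((\lambda_1;x_1),\dots,(\lambda_K;x_K)\big),\qquad \lambda_\kappa\in\R,\quad x_\kappa\in\R^{m_\kappa}.
\]
The numbers $\lambda_\kappa$ are the \emph{weights} of $v$, and their sum is its \emph{level}. The numbers $x_{\kappa,i}$ and $\lambda_\kappa-x_{\kappa,i}$ are its \emph{slacks}. Thus the slacks come in pairs, and each pair adds up to a weight.

The points of level $1$ with nonnegative slacks form a polytope, the \emph{join} of the cubes $[0,1]^{m_\kappa}$. Each cube is a face of the join. The vertices of the join are the vertices of these faces, and they are its only integral points. Any point with nonnegative slacks is a nonnegative combination of vertices, in which the coefficients on the $\kappa$th cube add up to $\lambda_\kappa$. In particular, such a point is zero if its level is zero.

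Call a lattice $\Lambda\supseteq\Z^{K+m}$ \emph{graded} if all its points have integer level. Its points of level $1$ then form an affine lattice $\Lambda_1$ of dimension $K+m-1$, with respect to which the join is a lattice polytope.

\subsection{Blocking the facets}

A cube has exponentially many observers. The main lemma of this section eliminates them, at the cost of few extra dimensions, by placing a lattice point just beyond each facet. These points come from a copy of the standard example showing that the Doignon-Bell-Scarf Theorem is sharp, taken in dimension about $\log m$.

\begin{lemma}\label{lem:blocking}
Let $G$ be a join of $K$ cubes whose dimensions add up to $m$, and let $\Gamma\subseteq\frac1q\Z^{K+m}$ be a graded lattice. Let $B$ be the join of these cubes and $h$ new segments. Suppose that $m$ is sufficiently large, $K,q\leq\log^2m$, and $\sqrt m\leq h\leq m$. Then there are a graded lattice $\Lambda\subseteq\R^{K+m+2h}$, a set $Z\subseteq\Lambda_1$ with $|Z|\leq2^{O(\log^2m)}$, and a number $\eta>0$ with the following properties.
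\begin{enumerate}[(a)]
\item $B\cap\Lambda$ consists of $G\cap\Gamma$ and the $2h$ new vertices.
\item For every $v\in\Lambda_1\setminus(B\cup Z)$ there are a new vertex $o$, a point $b\in B$, and a number $0<\theta<1-\eta$ such that
\[
\theta v+\eta o+(1-\theta-\eta)b\in\Lambda_1\setminus B.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\lfloor\log m\rfloor+3$ and $M=r(r-1)(r-2)m^4$. Let $\mu$ be the power of two with $M/(4r)<\mu\leq M/(2r)$, and set
\[
p=(K+h)(M-2),\qquad \eta=\frac{\mu}{4p}.
\]
Then $hM/2\leq p\leq2hM$, and so $1/(32rh)\leq\eta\leq1/(4rh)$.

We first label the slacks of $B$ by binary words. Begin with the $2^{r-3}\leq m$ words of length $r-2$ whose first letter is $0$. Splitting a word $w$ of length $|w|<r$ into $w0$ and $w1$ increases the number of words by one. Split $\lceil h/4\rceil$ of the initial words completely, which adds at most $h$ words, and go on splitting until there are exactly $m+h\leq2^{r-1}$ words. Assign these words bijectively to the $m+h$ coordinates $x_{\kappa,i}$ of $B$, giving words of length $r$ to the new segments. If $x_{\kappa,i}$ has label $w$, then label the slack $\lambda_\kappa-x_{\kappa,i}$ by the complementary word $\bar w$. Now every $y\in\{0,1\}^r$ begins with the label of exactly one slack.

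Next we mark some new segments. A \emph{mark} is a tuple $(j,\delta,i,\pm)$ with $1\leq j\leq r$, $\delta\in\{0,1\}$, and $0\leq i\leq\log\mu$. Give each mark to $r^4$ new segments, using no segment twice. There are $O(r^2)$ marks, so at least $h/2\geq r^4$ new segments remain unmarked. By exchanging its two labels if necessary, we arrange that on a segment marked $(j,\delta,i,\pm)$ the label of $\lambda-x$ has $j$th letter $\delta$.

For $(\alpha,y)\in\Z\times\Z^r$, define a point $z(\alpha,y)$ as follows. Its coordinate $x$ with label $w$, and its weights $\lambda$, are given by
\begin{align*}
px&=\frac M{|w|}\sum_{j\leq|w|}(1-2w_j)(y_j-\alpha w_j)-\alpha,\\
p\lambda&=\begin{cases}(M-2)\alpha\pm2^i(y_j-\alpha\delta)&\text{on a segment marked }(j,\delta,i,\pm),\\
(M-2)\alpha&\text{on all other cubes and segments.}\end{cases}
\end{align*}
The map $z$ is linear and $pz$ is integral. Marks of opposite sign cancel, so $z(\alpha,y)$ has level $\alpha$. Hence
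\[
\Lambda=(\Gamma\times\Z^{2h})+z(\Z\times\Z^r)
\]
is a graded lattice. Let $Z=\{z(1,y):y\in\Z^r,\ \|y\|_\infty\leq h\}$, which has the required size.

The expressions $(1-2w_j)(y_j-\alpha w_j)$ for $w_j=0$ and $w_j=1$ add up to $\alpha$. Therefore the slack of $z(\alpha,y)$ with label $w$, of either kind, equals
\begin{equation}\label{eq:slack}
\frac1p\Big(\sum_{j\leq|w|}\omega_j(1-2w_j)(y_j-\alpha w_j)-\alpha\Big),
\end{equation}
where $\omega_j=M/|w|$, except that a mark may change one coefficient by at most $\mu$. In all cases $\omega_j\geq\mu$ and $\sum_j\omega_j\leq2M$. This has two consequences.
\begin{enumerate}[(i)]
\item If $y\in\{0,1\}^r$, then the slack of $z(1,y)$ whose label begins $y$ is $-1/p$. All its other slacks are at least $(\mu-1)/p\geq3\eta$.
\item If $y\in\Z^r$, then $z(1,y)\notin B$. Indeed, take the label that begins the $0/1$ vector nearest to $y$. For this label no term of the sum in~\eqref{eq:slack} is positive.
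\end{enumerate}

\begin{claim}
If $v\in\Lambda_1$ has all slacks at least $-\eta$, then $v\in Z$ or $v\in B\cap(\Gamma\times\Z^{2h})$.
\end{claim}

\begin{proof}
\renewcommand{\qedsymbol}{$\Diamond$}
Write $v=\gamma+z(\alpha,y)$ with $\gamma\in\Gamma\times\Z^{2h}$. Since $pz$ is integral, we may assume that $|\alpha|,|y_j|\leq p/2$. The weights of $v$ are at least $-2\eta$ and add up to $1$, so their absolute values add up to at most $1+8h\eta\leq2$. Thus any $r^4$ segments include one on which $v$ has weight at most $2/r^4$ in absolute value.

Apply this to the segments marked $(j,\delta,i,+)$ and to the unmarked new segments, and subtract the two weights. The weights of $\gamma$ on new segments are integers, so
\[
\dist\big(2^i(y_j-\alpha\delta)/p,\ \Z\big)\leq4/r^4\qquad\text{for } 0\leq i\leq\log\mu.
\]
Doubling a number within $1/4$ of an integer doubles its distance to $\Z$. Hence $(y_j-\alpha\delta)/p$ is within $4/(r^4\mu)$ of an integer. Using both values of $\delta$, we obtain
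\begin{equation}\label{eq:small}
|\alpha|,\ |y_j|\leq\frac{8p}{r^4\mu}\leq\frac{64h}{r^3}.
\end{equation}
By~\eqref{eq:slack}, every slack of $z(\alpha,y)$ has absolute value at most $40M/(r^4\mu)\leq160/r^3$. So every slack of $\gamma$ is at least $-\eta-160/r^3>-1/q$. These slacks are multiples of $1/q$, and therefore they are nonnegative. In particular, the level $1-\alpha$ of $\gamma$ is nonnegative, and $\gamma$ has non-zero weight on at most $1-\alpha$ new segments.

If $\alpha=1$, then $\gamma=0$ and $v\in Z$. If $\alpha<0$, then $1-\alpha<h/2$ by~\eqref{eq:small}, so $\gamma$ has weight zero on some unmarked new segment. There $v$ has weight $(M-2)\alpha/p<-2\eta$, which is impossible. Finally, let $\alpha=0$. If some $y_j\neq0$, consider the segments marked $(j,0,\log\mu,\pm)$, with the sign opposite to that of $y_j$. On one of them $\gamma$ has weight zero, and there $v$ has weight $-\mu|y_j|/p<-2\eta$, which is again impossible. So $y=0$ and $v=\gamma\in B$.
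\end{proof}

By the claim and (ii), $B\cap\Lambda=B\cap(\Gamma\times\Z^{2h})$. A point of this set either has weight $1$ on a new segment, and is then a new vertex, or lies in $G$. This proves (a).

Now let $v\in\Lambda_1\setminus(B\cup Z)$. By the claim, its smallest slack is $-\nu$ for some $\nu>\eta$. All its weights are at least $-2\nu$, hence at most $1+4h\nu$, and so all its slacks are at most $1+5h\nu$. Choose $y\in\{0,1\}^r$ beginning with the label of a smallest slack, and let $\theta=1/(p\nu)<4/\mu$. By (i), the corresponding slack of $z(1,y)-\theta v$ is zero, and all other slacks are at least
\[
3\eta-\frac4\mu-\frac{5h}p\geq\eta.
\]
Here we used that $\eta\geq1/(32rm)$, while the two subtracted terms are $O(m^{-4})$. A new vertex has one slack equal to $1$ and all others zero. So there is a new vertex $o$ for which $z(1,y)-\theta v-\eta o$ has nonnegative slacks. This point has level $1-\theta-\eta>0$, so it equals $(1-\theta-\eta)b$ for some $b\in B$. Together with (ii), this proves (b).
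\end{proof}

\subsection{Lattice points that select faces}\label{sec:select}

We now specify the polytope $G$ to which Lemma~\ref{lem:blocking} will be applied. Let $\ell,g,J$ be positive integers with $J<2^{\ell-1}$, and put
\[
q=2\ell+1,\qquad \ell'=(g+1)\ell,\qquad S=\{0,1\}^{g\times J}.
\]
For a matrix $s\in S$, let $\rho_j(s)$ be the integer whose binary digits form the $j$th column of $s$. A \emph{scope} is either $S$ itself or one of the sets
\[
S_{j,\rho}=\{s\in S:\rho_j(s)=\rho\},\qquad 1\leq j\leq J,\quad 0\leq\rho<2^g.
\]
Let $G$ be the join of the \emph{main cube} $\conv(S)$ and $\ell+1$ copies of $[0,1]^{\ell'}$, which we call the \emph{index cubes}.

Choose distinct words $\phi_0,\dots,\phi_J\in\{0,1\}^\ell$ with first letter $0$. For $y=(y_0,\dots,y_g)\in\{0,1\}^{\ell'}$, with each $y_i\in\{0,1\}^\ell$, let $\beta(y)$ be the $g\times J$ matrix whose entry $(i,j)$ is the Hamming distance between $y_i$ and $\phi_j$. Define
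\[
b(y)=\frac1q\big((\ell;\beta(y)),(1;y),\dots,(1;y)\big)\in G.
\]
Let $\Gamma$ be the graded lattice generated by the integral vectors and the points $b(y)$. Let $F(y)\subseteq S$ be the vertex set of the smallest face of the main cube that contains $\beta(y)/\ell$.

\begin{lemma}\label{lem:select}
The set $G\cap\Gamma$ consists of the vertices of $G$ and the points $b(y)$. Every scope equals $F(y)$ for at least $2^\ell$ values of $y$.
\end{lemma}

\begin{proof}
The map $qb$ is affine with integer coefficients. Extend $b$ to a linear map $b(\alpha,y)$ with $b(1,y)=b(y)$. A point $v\in G\cap\Gamma$ differs by an integral vector from some $b(\alpha,y)$, where $\alpha$ and the entries of $y$ lie in $\{0,\dots,q-1\}$. It has weight at least $\alpha/q$ on each of the $\ell+1$ index cubes, so $\alpha\leq1$. On some index cube its weight is less than $1$, and hence equals $\alpha/q$. The coordinates on that cube lie in $[0,\alpha/q]$, so the entries of $y$ are at most $\alpha$.

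If $\alpha=0$, it follows that $v$ is integral, and so it is a vertex. If $\alpha=1$, then $y\in\{0,1\}^{\ell'}$. The slacks of $b(y)$ lie in $[0,1)$, so the integral vector $v-b(y)$ has nonnegative slacks. Its level is zero, and thus $v=b(y)$.

For $j\neq j'$, the distances from $\phi_j$ and from $\bar\phi_j$ to $\phi_{j'}$ lie strictly between $0$ and $\ell$. So $F(y)=S$ if $y_1=\dots=y_g=\phi_0$. Likewise $F(y)=S_{j,\rho}$ if, for $1\leq i\leq g$, we take $y_i=\phi_j$ or $y_i=\bar\phi_j$ according as the $i$th digit of $\rho$ is $0$ or $1$. In both cases $y_0$ is arbitrary.
\end{proof}

\section{Testing Diophantine Equations}\label{sec:tests}

Fix a recursively enumerable set $R\subseteq\N$. From now on, implied constants may depend on $R$. We keep the notation of Section~\ref{sec:select}.

\begin{lemma}\label{lem:system}
There is a system $\Sigma_t$ of $O(\log\ell)$ equations in $N=O(\log\ell)$ unknowns $x_1,\dots,x_N$ with the following properties. Each equation is linear with integer coefficients or has the form $x_ax_b=x_e$, and the parameter $t\in\N$ occurs only in the equation $x_1=t$. If $t\in R$, then $\Sigma_t$ has an integer solution. If $\Sigma_t$ has a rational solution with a common denominator at most $\ell$, then $t\in R$.
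\end{lemma}

\begin{proof}
By the Davis-Putnam-Robinson-Matiyasevich Theorem~\cite{mat}, there is an integer polynomial that has an integer zero with first coordinate $t\in\N$ if and only if $t\in R$. Introducing an unknown for each intermediate result in its evaluation gives a system of the required form. For every original unknown $x$, add unknowns for $x^2,\dots,x^i$, where $i=\lfloor\log\ell\rfloor+1$, and the products that define them. If $x$ is rational but not an integer, then the denominator of $x^i$ exceeds $\ell$.
\end{proof}

Let $d=(N+1)(J+1)$. A \emph{test} is a pair $(F,P)$ of a scope $F$ and a lattice polytope $P\subseteq\R^{d+2}$. For a finite set $U\subseteq S\times\Z^{d+2}$, put
\[
C_F(U)=\conv\big(\{0\}\cup\{u:(s,u)\in U,\ s\in F\}\big).
\]
We say that $U$ \emph{passes} the test if $P+C_F(U)$ is disjoint from $q\Z^{d+2}$, and that it \emph{passes strongly} if $P+\ell\,C_F(U)$ is.

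All our tests use polytopes of the form
\[
P(L,T)=\{(\xi,\zeta)\in\R^d\times\R^2:\xi\in[0,q]^d,\ L\xi+\zeta\in T\},
\]
where $L\in\Z^{2\times d}$ and $T$ is a possibly degenerate axis-parallel lattice rectangle disjoint from $q\Z^2$. The unimodular map $(\xi,\zeta)\mapsto(\xi,L\xi+\zeta)$ takes $P(L,T)$ to $[0,q]^d\times T$. It shows that, for any $C\subseteq\R^d$,
\begin{equation}\label{eq:project}
P(L,T)+(C\times\{0\})\text{ meets }q\Z^{d+2}\iff T+LC\text{ meets }q\Z^2.
\end{equation}
In particular, the empty set passes every such test strongly.

\begin{lemma}\label{lem:tests}
There is a list of tests $(F,P(L,T))$, with $O(J\log\ell)$ tests for each scope, in which only the matrices $L$ depend on $t$, and do so affinely, such that the following hold.
\begin{enumerate}[(a)]
\item If $t\in R$, then there are primitive vectors $u(s)\in\Z^{d+2}$ such that $\{(s,u(s)):s\in S\}$ passes all tests strongly.
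\item If $U$ passes all tests and contains pairs $(s,u)$ and $(s',u')$ with $s\neq s'$ and $u,u'\neq0$, then $t\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two tests of scope $S$, with $L=0$ and with $T=[1,q-1]\times[0,q]$ and $T=[0,q]\times[1,q-1]$. Their polytopes are boxes in which one side is $[1,q-1]$ and all others have length $q$. A translation by a vector with entry $\pm1$ in the short direction makes such a box meet $q\Z^{d+2}$. So if $U$ passes these tests, then all its vectors $u=(\xi,\zeta)$ have $\zeta=0$. Conversely, every such $U$ passes them strongly. We may therefore assume that $\zeta=0$ and use~\eqref{eq:project}. The remaining tests are of three kinds, where $f$ and $f'$ denote integer linear forms in $\xi$.

A \emph{zero test} for $f$ has $L=(f,0)$ and $T=[1,q-1]\times\{0\}$. Passing it forces $f=0$ on all vectors in the scope, and this condition implies that it is passed strongly.

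A \emph{size test} for $f$ has $L=(f,0)$ and $T=[1,\ell]\times\{0\}$. Since $q=2\ell+1$, passing it forces $0\leq f\leq\ell$ on all vectors in the scope. It is passed strongly if $f=1$ on all of them.

A \emph{line test} for $(f,f')$ has $L=2q(f,f')$ and $T=\{(0,1)\}$. Suppose that it is passed, and consider the values of $(f,f')$ on the vectors in the scope. No value is a non-zero multiple of $(0,1)$, since otherwise $T+LC$ would contain a segment of length $2q$ on the vertical axis. Moreover, any two values $w,w'$ are linearly dependent. Otherwise $LC$ would contain $[0,qw]+[0,qw']$, which is a fundamental parallelogram of a sublattice of $q\Z^2$, and every translate of it meets $q\Z^2$. In the other direction, the test is passed strongly if all values lie on one line $\R(1,x)$ with $x\in\Z$, because $(0,1)+\R(1,x)$ is disjoint from $q\Z^2$.

Write $\xi=(\xi^0,\dots,\xi^J)$ with $\xi^j=(\xi^j_0,\dots,\xi^j_N)$. With scope $S_{j,\rho}$ we use
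\begin{enumerate}[(1)]
\item zero tests for $\xi^j_i-\rho\,\xi^0_i$, for $0\leq i\leq N$.
\end{enumerate}
With scope $S$ we use
\begin{enumerate}[(1)]
\setcounter{enumi}{1}
\item line tests for $(\xi^0_0,\xi^0_i)$, for $1\leq i\leq N$;
\item a size test for $\xi^0_0$;
\item a zero test for $\sum_{i\geq1}c_i\xi^0_i-c_0\xi^0_0$, for each linear equation $\sum_{i\geq1}c_ix_i=c_0$ of $\Sigma_t$;
\item a line test for $(\xi^0_0+\xi^j_b,\ \xi^0_a+\xi^j_e)$, for each equation $x_ax_b=x_e$ of $\Sigma_t$ and each $1\leq j\leq J$.
\end{enumerate}

For (a), let $x$ be an integer solution of $\Sigma_t$. Define $u(s)$ by $\xi^0=(1,x)$, $\xi^j=\rho_j(s)\xi^0$, and $\zeta=0$. This vector is primitive. The conditions above for passing (1)--(4) strongly are immediate. In (5), the value at $u(s)$ is $(1+\rho_j(s)x_b)(1,x_a)$, which lies on $\R(1,x_a)$ for every $s$.

For (b), the tests (1) show that $u$ satisfies $\xi^j=\rho_j(s)\xi^0$ for all $j\geq1$, and likewise for $u'$. In particular, $\xi^0\neq0$ for both vectors. By (2), $\xi^0_0\neq0$ for both, and the ratio $\xi^0/\xi^0_0=(1,x)$ is the same for both. By (3), the entries of $x$ have a common denominator at most $\ell$, and by (4) they satisfy the linear equations of $\Sigma_t$. Since $s\neq s'$, there is a $j$ for which $\rho=\rho_j(s)$ and $\rho'=\rho_j(s')$ differ. For each product equation, (5) shows that
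\[
(1,x_a)+\rho(x_b,x_e)\quad\text{and}\quad(1,x_a)+\rho'(x_b,x_e)
\]
are linearly dependent. Their determinant is $(\rho'-\rho)(x_e-x_ax_b)$. Hence $x$ solves $\Sigma_t$, and $t\in R$ by Lemma~\ref{lem:system}.
\end{proof}

\section{Inapproximability of $c(X)$}\label{sec:main}

It remains to place the polytopes of the tests above the vertices of an index cube. Write $\Delta=\sqrt n\log^3n$.

\begin{theorem}\label{thm:main}
Let $R\subseteq\N$ be recursively enumerable. For every sufficiently large $n$ there are an integer $k$ and affine maps $p_1,\dots,p_k\colon\Z\to\Z^n$ such that, for all $t\in\N$, the set $X_t=\{p_1(t),\dots,p_k(t)\}$ is lattice-convex, has $k$ points, and satisfies
\[
c(X_t)\geq2^{n-\Delta}\ \text{ if }t\in R,\qquad c(X_t)\leq2^{\Delta}\ \text{ if }t\notin R.
\]
\end{theorem}

\begin{proof}
Let $\ell=\lceil\log n\rceil$ and $g=\lceil\sqrt n\rceil$, and let $J$ be the least even integer with $gJ\geq n-\Delta$. Take $G$ and $\Gamma$ from Section~\ref{sec:select}. Then
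\[
K=\ell+2,\qquad m=gJ+(\ell+1)\ell'=n-\Delta+O(\sqrt n\log^2n),\qquad d=O(\sqrt n\log\ell).
\]
Define $h$ by $n=(K+m+2h-1)+(d+2)$. Since $J+1$ is odd, we can make $h$ an integer by adding an unused unknown to $\Sigma_t$ if necessary. We have $h=(\frac12+o(1))\Delta$, so Lemma~\ref{lem:blocking} applies and gives $B$, $\Lambda$, $Z$, and $\eta$. We identify the $n$-dimensional affine lattice $\Lambda_1\times\Z^{d+2}$ with $\Z^n$. None of these choices depends on $t$.

Each scope has fewer than $2^\ell$ tests in Lemma~\ref{lem:tests}. So, by Lemma~\ref{lem:select}, we can assign the tests to distinct indices $y\in\{0,1\}^{\ell'}$ in such a way that the test at $y$ has scope $F(y)$. To every remaining index assign a copy of some test of scope $S$. Let $o_y$ be the vertex $y$ of the first index cube. For each vertex $o$ of $B$ define
\[
P_o=\begin{cases}
\text{the polytope of the test at }y&\text{if }o=o_y,\\
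[0,\lceil1/\eta\rceil]^{d+2}&\text{if $o$ is a new vertex},\\
\{0\}&\text{otherwise,}
\end{cases}
\]
and let
\[
X_t=\bigcup_o\ \{o\}\times(P_o\cap\Z^{d+2}).
\]
The lattice points of $P(L,T)$ are the points $(\xi,\tau-L\xi)$ with $\xi\in\{0,\dots,q\}^d$ and $\tau\in T\cap\Z^2$. Hence $X_t$ consists of a fixed number of distinct points, each affine in $t$.

We regard $S$ as the vertex set of the main cube in $B$. For a finite set $U\subseteq S\times\Z^{d+2}$, let $Y_y(U)\subseteq\R^{d+2}$ be the fiber of $\conv(X_t\cup U)$ above $b(y)$.

\begin{claim}\label{claim:fiber}
$P_{o_y}+C_{F(y)}(U)\ \subseteq\ q\,Y_y(U)\ \subseteq\ P_{o_y}+\ell\,C_{F(y)}(U)$.
\end{claim}

\begin{proof}
\renewcommand{\qedsymbol}{$\Diamond$}
In any expression of $b(y)$ as a convex combination of vertices of $B$, the vertex $y$ of each index cube has coefficient $1/q$, and the remaining $\ell/q$ is distributed over $F(y)$. This gives the second inclusion, and it also gives $P_{o_y}\subseteq qY_y(U)$.

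Let $(s,u)\in U$ with $s\in F(y)$. The slacks of $(\ell;\beta(y))$ are nonnegative integers. The slacks of $(1;s)$ are $0$ or $1$, and they vanish wherever the former do. So $b(y)-s/q$ has nonnegative slacks, and there is an expression for $b(y)$ in which $s$ has coefficient at least $1/q$. Lift it by using $(s,u)$ with coefficient $1/q$, any point of $P_{o_y}$ above $o_y$, and $0$ for everything else. This shows that $P_{o_y}+u\subseteq qY_y(U)$, and the first inclusion follows by convexity.
\end{proof}

The polytope $\conv(X_t\cup U)$ projects onto $B$. By Lemmas~\ref{lem:blocking}(a) and~\ref{lem:select}, each of its lattice points lies above a vertex of $B$ or above some $b(y)$. The scope of the test at $y$ always contains $F(y)$. So if $U$ passes all tests strongly, then Claim~\ref{claim:fiber} rules out the second possibility. Taking $U=\emptyset$ shows that $X_t$ is lattice-convex for every $t$.

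Suppose that $t\in R$, and let $U=\{(s,u(s)):s\in S\}$ be given by Lemma~\ref{lem:tests}(a). The fiber of $\conv(X_t\cup U)$ above $s\in S$ is the segment $[0,u(s)]$, whose only lattice points are its endpoints. Above any other vertex $o$ it is $P_o$. Fibers above vertices are faces, so $U$ is a witness set. By Lemma~\ref{lem:witness},
\[
c(X_t)\geq|S|=2^{gJ}\geq2^{n-\Delta}.
\]

Suppose now that $t\notin R$, and let $V$ be any witness set for $X_t$. We first show that $V$ lies above $(B\cap\Lambda)\cup Z$. Assume that $(v,u)\in V$ with $v\notin B\cup Z$. Take $o$, $b$, and $\theta$ from Lemma~\ref{lem:blocking}(b), and choose a point $(b,u')\in\conv(X_t)$. The points
\[
\theta(v,u)+\eta(o,w)+(1-\theta-\eta)(b,u'),\qquad w\in P_o,
\]
fill an axis-parallel cube of side at least $1$ above a point of $\Lambda_1\setminus B$. So one of them is a lattice point outside $X_t$. It lies in $\conv(X_t\cup V)$ and is not a vertex, which is a contradiction.

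Next, let $U$ be the part of $V$ above $S$. A lattice point of $\conv(X_t\cup U)$ above $b(y)$ would be neither a vertex of $\conv(X_t\cup V)$ nor a point of $X_t$, so there is none. By Claim~\ref{claim:fiber}, $U$ passes all tests. Its vectors are non-zero, because $V$ is disjoint from $X_t$. Lemma~\ref{lem:tests}(b) now shows that $U$ lies above at most one element of $S$.

Counting this element, the vertices of the index cubes, the points $b(y)$, the new vertices, and $Z$, we find that the projection of $V$ has at most
\[
1+(\ell+2)2^{\ell'}+2h+|Z|=2^{O(\sqrt n\log n)}
\]
points. Above each of them, the fiber of $X_t$ is the set of lattice points of a possibly empty polyhedron defined by at most $2(d+2)$ inequalities. Integral midpoints of distinct points of $V$ belong to $X_t$. So, by Lemma~\ref{lem:parity}, each fiber contains at most $2(d+2)2^{d+2}$ points of $V$. Altogether $|V|\leq2^{O(\sqrt n\log n)}\leq2^\Delta$, and Lemma~\ref{lem:witness} completes the proof.
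\end{proof}

\begin{corollary}\label{cor:main}
For every sufficiently large $n$, there is no computable integer-valued function $\bar c$ on the finite non-empty lattice-convex subsets of $\Z^n$ such that
\[
c(X)\leq\bar c(X)<2^{n-2\Delta}\,c(X)\qquad\text{for all }X.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to a recursively enumerable set $R$ that is not decidable. Given such a function, we would have $t\in R$ if and only if $\bar c(X_t)\geq2^{n-\Delta}$. This would decide $R$.
\end{proof}

Together with Proposition~\ref{prop:algorithm}, this shows that the threshold for approximating $c(X)$ by an algorithm is $2^{(1-o(1))n}$. We have made no attempt to minimize the dimension or the error term $\Delta$. Our argument relies on the freedom to choose $X$, and it does not settle whether the maximum $c(n,k)$ is computable.

\begin{thebibliography}{99}

\bibitem{aliev} I.~Aliev, R.~Bassett, J.~A. De Loera, and Q.~Louveaux.
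A quantitative Doignon-Bell-Scarf theorem.
\emph{Combinatorica}, 37:313--332, 2017.

\bibitem{averkov} G.~Averkov, B.~Gonz\'alez Merino, I.~Paschke, M.~Schymura, and S.~Weltge.
Tight bounds on discrete quantitative Helly numbers.
\emph{Adv. in Appl. Math.}, 89:76--101, 2017. Numbering as in arXiv:1602.07839.

\bibitem{as} G.~Averkov and M.~Schymura.
Complexity of linear relaxations in integer programming.
\emph{Math. Program.}, 194:191--227, 2022. Numbering as in arXiv:2003.07817.

\bibitem{bbbk} M.~Barile, D.~Bernardi, A.~Borisov, and J.-M. Kantor.
On empty lattice simplices in dimension 4. arXiv:0912.5310.

\bibitem{bell} D.~E. Bell.
A theorem concerning the integer lattice.
\emph{Stud. Appl. Math.}, 56:187--188, 1977.

\bibitem{chz} S.~R. Chestnut, R.~Hildebrand, and R.~Zenklusen.
Sublinear bounds for a quantitative Doignon-Bell-Scarf theorem.
\emph{SIAM J. Discrete Math.}, 32:352--371, 2018. arXiv:1512.07126.

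\bibitem{doignon} J.-P. Doignon.
Convexity in cristallographical lattices.
\emph{J. Geom.}, 3:71--85, 1973.

\bibitem{kw} V.~Kaibel and S.~Weltge.
Lower bounds on the sizes of integer programs without additional variables.
\emph{Math. Program.}, 154:407--425, 2015.

\bibitem{mat} Yu.~V. Matiyasevich.
\emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{np} D.~Nguyen and I.~Pak.
On the number of integer points in translated and expanded polyhedra. arXiv:1805.03685.

\bibitem{scarf} H.~E. Scarf.
An observation on the structure of production sets with indivisibilities.
\emph{Proc. Natl. Acad. Sci. USA}, 74:3637--3641, 1977.

\bibitem{sturmfels} B.~Sturmfels.
On the decidability of Diophantine problems in combinatorial geometry.
\emph{Bull. Amer. Math. Soc.}, 17:121--124, 1987.

\end{thebibliography}

\end{document}
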